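# Online Calibration of Confounded World Models: Near-Minimax Linear-Quadratic Control with Hidden Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A world model fitted to logged trajectories is confounded when the logging policy used state that the model never sees. We study what this costs a controller in linear-Gaussian environments with quadratic cost, given the exact offline law. Confounding is measured by $r$, the partial $R^2$ of the hidden state on the logged action. The dimension and memory of the hidden state are unrestricted.

We characterize exactly the dynamics compatible with the logs. We then give a controller that corrects the model online. Its per-step regret is $O(r\log(1/r))$, uniformly in the discount factor $\gamma$, provided that imitating the logs has bounded gain. The proviso is automatic when $r\le s(1-\gamma)$ for a fixed $s<1$. When $r\ge1-\gamma$ and the proviso is dropped, no controller has finite worst-case cost.

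Two lower bounds hold if imitation is suboptimal, the gain bound is large enough, and $r$ is small. At a suitable discount factor, every controller has worst-case regret $\Omega(r\log(1/r)/\log\log(1/r))$. At long horizons, every fixed linear controller has worst-case regret bounded away from zero.

## 1 INTRODUCTION

A model can predict logged data perfectly and still be wrong about the effects of actions. Marmarelis et al. [2025] posed the problem of using such a model for control when the hidden confounders have memory. They plan against a pessimistic bound. They leave online calibration open, expecting it to be much cheaper than learning from scratch.

We ask how much performance must be lost to a given amount of confounding, and which controllers lose no more than that. We work with linear-Gaussian dynamics, the setting of their first benchmark.

Memory makes the question difficult. Weak confounding keeps the model's error small on average over frequencies, but a slow hidden variable can concentrate that error in a narrow band. Feedback then turns it into an instability. We show that a controller can detect and cancel all such resonances as they grow, at a total cost almost proportional to the confounding.

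| Controller | Worst-case regret per step | Horizon $T=1/(1-\gamma)$ |
|---|---|---|
| Any fixed linear controller | $\Omega(1)$ | all $T\ge C/r$ |
| **Algorithm 1** | $O(r\log\frac1r)$ | all $T$ |
| Any controller | $\Omega(r\log\frac1r/\log\log\frac1r)$ | one $T\asymp\frac1r\log\log\frac1r$ |

*Table 1. Results for small $r$ and imitation gain at most $H$. The lower bounds require that imitation is suboptimal and that $H$ is large enough. No constant depends on the dimension or memory of the hidden state.*

**Contributions.** We find the exact identified set of online dynamics (Theorem 1). Our main result is a calibrated controller (Algorithm 1) whose regret is nearly linear in the confounding when imitation has bounded gain (Theorem 2). We locate the exact horizon below which that assumption is unnecessary (Corollary 3). Under the conditions of Table 1, fixed linear controllers cannot match this guarantee (Theorem 4), and no controller improves on it uniformly in the horizon by more than an iterated logarithm (Theorem 5).

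## 2 BACKGROUND

**Motivating example.** An operator runs a machine and occasionally reacts to a slow vibration that the sensors barely register. The vibration explains a tiny share of the logged actions. A controller designed from the logs may nevertheless drive it. The designer cannot simply avoid the offending frequency, because the logs do not reveal it.

### 2.1 MODEL PREDICTIVE CONTROL

Planning as if a linear model were correct loses an amount quadratic in the parameter error, once that error is small enough [Mania et al., 2019]. Perdomo et al. [2021] give dimension-free bounds in terms of prediction error for fully observed systems. The closest transfer result we know is that of Lee et al. [2024]. They adapt a misspecified pre-trained model online and, under an excitation condition, pay a per-step term quadratic in the misspecification. Their state is observed, and their constants depend on its dimension.

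### 2.2 ADAPTIVE CONTROL

Regret bounds under partial observation [Simchowitz et al., 2020, Lale et al., 2020] depend on how quickly the unknown impulse response decays. No such rate is available here.

Our algorithm combines known ingredients. It feeds back estimated disturbances, as those papers do, and it has an abort rule like that of Cassel et al. [2020]. Its estimator is regularized dual averaging [Xiao, 2010], applied in the frequency domain. The energy argument descends from the $H^\infty$ analysis of least mean squares by Hassibi et al. [1996]. Boveiri and Mohajerin Esfahani [2026] also use mirror descent to reduce dimension dependence in adaptive control. The outer-function truncation in our proof is a standard device from Hardy-space theory [e.g., Bourgain, 1984].

### 2.3 CAUSAL INFERENCE

Sequential sensitivity analyses often assume memoryless confounders [Kallus and Zhou, 2020], and methods built on that assumption can fail badly under memory [Kausik et al., 2024]. Tan [2023] and Marmarelis et al. [2025] allow memory and constrain density ratios pointwise.

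We use an average constraint: the partial $R^2$ of Cinelli and Hazlett [2020]. Here it is equivalent to a directed information rate, a type of confounding measure studied by Raginsky [2011]. Our identified set is related to identification from joint spectra [Anderson and Gevers, 1982] and to the fractional parameterization of Hansen et al. [1989].

## 3 THEORY

A filter is a series $f(q)=\sum_{k\ge0}f_kq^k$ in the delay $q$. It is *stable* if it is real-rational with no pole in $|q|\le1$. The symbol $\int$ denotes the average over the unit circle, and $|\cdot|$ is the Euclidean or Frobenius norm. Put $\|f\|_1=\int|f|$ and $\|f\|_2^2=\int|f|^2$, and let $\|f\|_\infty$ be the supremum of the spectral norm over the disc. For a signal $x$, write $\|x\|^2=\sum_t|x_t|^2$ and $x_{<t}(q)=\sum_{0\le s<t}x_sq^s$.

### 3.1 HIDDEN CONFOUNDING

**Definition 1** (Environment)**.** *An environment has a state $S_t$ of any finite dimension, observations $O_t\in\mathbb R^p$ and actions $A_t\in\mathbb R^m$, with*
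$$S_{t+1}=\mathsf FS_t+\mathsf GA_t+\xi_{t+1},\qquad O_t=\mathsf CS_t.$$
*Offline, actions follow a reference policy $A_t=\mathsf KS_t+D_t$, where $\mathsf F+\mathsf{GK}$ has spectral radius below one. The noises $\xi$ and $D$ are independent i.i.d. centered Gaussian sequences. The system admits a stable steady-state Kalman predictor, with error covariance $\mathsf P$ and $\mathsf{CPC}^\top\succ0$.*

The *world model* is the stationary offline law of $(O,A)$. It is fixed and known, and its spectral density is positive definite on the circle. We consider only environments that produce this law.

Let $X_t=(O_{\le t},A_{<t})$. Define the standardized prediction errors
$$y_t=\Sigma_o^{-1/2}\big(O_t-\mathbb E[O_t\mid X_{t-1},A_{t-1}]\big),\qquad a_t=\Sigma_a^{-1/2}\big(A_t-\mathbb E[A_t\mid X_t]\big),$$
where $\Sigma_o$ and $\Sigma_a$ are the covariances of the differences. Offline, $z=(y,a)$ is standard white noise and
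$$(O,A)=Wz=W_yy+W_aa .$$
Both $W$ and $W^{-1}$ are stable. The matrix $W(0)$ is block lower triangular with diagonal blocks $\Sigma_o^{1/2}$ and $\Sigma_a^{1/2}$.

### 3.2 ONLINE OUTCOMES

Online, a controller chooses $A_t$ as any measurable function of $O_0,A_0,\dots,O_t$ and an independent random seed. As in Lale et al. [2020], the episode starts from $S_0\sim N(0,\mathsf P)$. All filters start at rest.

We still write $z=W^{-1}(O,A)$. Thus $y_t$ is the model's prediction error, and $a_t$ is the controller's departure from the logged behavior. The controller $a\equiv0$ is *imitation*.

For $\gamma\in(0,1)$ and $T=1/(1-\gamma)$, the cost per step is
$$J=\frac1T\,\mathbb E\sum_{t\ge0}\gamma^t\big(|O_t|^2+|A_t|^2\big).$$
Positive definite weights on $O_t$ and $A_t$ reduce to this form by a change of units. The *regret* is $\mathrm{Reg}=J-\inf J$, where the infimum is over all controllers in the same environment. The benchmark therefore knows the true dynamics but does not see the hidden state.

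### 3.3 SENSITIVITY ANALYSIS

**Definition 2** (Sensitivity Model)**.** *An environment has confounding at most $r\in[0,1)$ if, offline,*
$$1-\frac{\det\mathrm{Cov}(A_t\mid S_t,X_t)}{\det\mathrm{Cov}(A_t\mid X_t)}\le r .$$

Equivalently, $I(S_t;A_t\mid X_t)\le-\frac12\log(1-r)$. For scalar actions, the hidden state explains at most a fraction $r$ of the action variance left unexplained by the history.

### 3.4 PARTIAL IDENTIFICATION

**Theorem 1** (Identified Set)**.** *In an environment with confounding at most $r$, every controller faces the dynamics*
$$y_t=(\theta z)_t+w_t,\qquad w_t\ \text{i.i.d. }N(0,\Lambda),\tag{1}$$
*where $\theta$ is stable and $\theta(0)=0$. With $R=[I\ \ 0]-\theta$:*

1. *$RR^*=\Lambda$ at every point of the unit circle;*
2. *$R$ has full row rank on the closed unit disc;*
3. *$\det\Lambda\le1/(1-r)$.*

*Conversely, every such pair $(\theta,\Lambda)$ arises from an environment with confounding at most $r$.*

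Averaging the first condition gives $\Lambda=I+\sum_k\theta_k\theta_k^\top$. Hence $\|\theta\|_2^2=\operatorname{tr}(\Lambda-I)\le\det\Lambda-1\le r/(1-r)$. For $r\le1/2$ it follows that
$$\|\theta\|_2^2\le2r,\qquad I\preceq\Lambda\preceq2I,\qquad\|\theta\|_\infty\le3.\tag{2}$$
The error is small in mean square. Its peak gain, which governs robust stability, need not be small.

## 4 MINIMAX CONTROL

Split $\theta=[\alpha\ \ \beta]$ according to $z=(y,a)$, and let $M=I-\alpha$. Under imitation, $y=M^{-1}w$.

**Definition 3** (Imitation Gain)**.** *The imitation gain is the supremum of the spectral norm of $M(q)^{-1}$ over $|q|<\sqrt\gamma$. The class $\mathfrak E(r,H,\gamma)$ consists of all environments with confounding at most $r$ and imitation gain at most $H$.*

This condition does not limit memory. If $\theta(q)$ occurs in the class, then so does $\theta(q^k)$ for every $k\ge1$.

**Theorem 2** (Calibrated Control)**.** *Fix the world model and $H\ge1$. There are constants $\kappa$ and $C$, depending only on these, with the following property. For every $r\in(0,1/2]$ and $\gamma\in(0,1)$, Algorithm 1 with $\tau=\kappa T\log(1/r)$ satisfies*
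$$\sup_{\mathfrak E(r,H,\gamma)}\mathrm{Reg}\le C\,r\log(1/r).$$

There is no exploration phase and no excitation assumption. Below a critical horizon, the gain assumption can be dropped too.

**Corollary 3** (Critical Horizon)**.** *Consider all environments with confounding at most $r\in(0,1)$. Some controller has finite worst-case cost if and only if $r<1-\gamma$. If $r\le\min\{1/2,\,s(1-\gamma)\}$ with $s<1$, then Algorithm 1, tuned for $H=1/(1-\sqrt s)$, has regret at most $C_s\,r\log(1/r)$ in all of them.*

Beyond the threshold, the reference policy may be stabilizing a mode that the observations barely reveal. This is the mechanism behind data-rate theorems [Nair and Evans, 2004].

### 4.1 IMPLEMENTATION

We absorb the discount by replacing each signal $x_t$ with $\gamma^{t/2}x_t$ and each filter $f(q)$ with $f(\sqrt\gamma q)$. In these *discounted coordinates*, (1) holds with independent $w_t\sim N(0,\gamma^t\Lambda)$. The bounds (2) persist, $\|M^{-1}\|_\infty\le H$, and $TJ=\mathbb E\|Wz\|^2$.

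Let $Q$ be the causal filter that minimizes $\|W_y+W_aQ\|_2$. The controller $a=Qy$ is infinite-horizon predictive control under the assumption $\theta=0$. Algorithm 1 keeps this planner but feeds it an estimate of $w$ in place of $y$.

> **Algorithm 1: Calibrated predictive control** (discounted coordinates)
>
> **Input:** world model $W$, planner $Q$, threshold $\tau$. Set $\Phi_0=0$.
>
> For $t=0,1,\dots$:
>
> 1. Observe $O_t$ and compute $y_t$.
> 2. On the unit circle, set $\hat\theta_t=\frac1{4\tau}\big(1-\tau/|\Phi_t|\big)_+\Phi_t$. Let $\hat\theta_{t,k}$ be its Fourier coefficients.
> 3. If $\sum_{s<t}|z_s|^2\le\tau$, set $\hat w_t=y_t-\sum_{k=1}^t\hat\theta_{t,k}z_{t-k}$. Otherwise set $\hat w_t=0$.
> 4. Play the action corresponding to $a_t=(Q\hat w)_t$.
> 5. Update $\Phi_{t+1}(q)=\Phi_t(q)+\hat w_t\sum_{k=1}^tz_{t-k}^\top q^k$.

The function $\Phi_t$ is a running cross-spectrum between the residuals and the past. Noise rarely lifts it above the threshold. A growing resonance does, and the model is then corrected in that band. Step 3 reverts to imitation if the total energy becomes too large.

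## 5 LOWER BOUNDS

Call the world model *improvable* if the planner $Q$ for $\gamma=1$ is not zero. This says that imitation is not optimal for long-run average cost according to the model itself. The positive constants below depend only on the world model.

**Theorem 4** (Fixed Linear Controllers)**.** *For an improvable world model there are $H_0,r_0,c,C$ such that the following holds whenever $H\ge H_0$, $0<r\le r_0$ and $T\ge C/r$. Every causal linear time-invariant feedback either has regret at least $c$ when $\theta=0$, or has infinite cost in some environment of $\mathfrak E(r,H,\gamma)$.*

The feedback may depend on $r$, $H$ and $\gamma$, so the theorem covers every robust design within that class. However small $r$ is, such a design pays a fixed price.

**Theorem 5** (Minimax Rate)**.** *For an improvable world model there are $H_0,r_0,c$ such that, for $H\ge H_0$ and $0<r\le r_0$, some $\gamma$ with $T\asymp r^{-1}\log\log(1/r)$ satisfies*
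$$\inf_{\text{controllers}}\ \sup_{\mathfrak E(r,H,\gamma)}\mathrm{Reg}\ \ge\ c\,\frac{r\log(1/r)}{\log\log(1/r)} .$$

In particular, a horizon-uniform bound of order $r$ is impossible. A resonance can lie in any of about $1/r$ bands, and it must accumulate energy of order $\log(1/r)$ before it can be located.

## 6 DISCUSSION

For improvable models and sufficiently large fixed $H$, Theorems 2 and 5 determine the horizon-uniform minimax regret up to a factor $\log\log(1/r)$. They support the expectation of Marmarelis et al. [2025] that calibration is cheap. What we calibrate, however, is a correction to the dynamics. The sensitivity parameter enters only through the logarithm in the threshold.

The proof of Theorem 2 uses only (1), (2) and the imitation gain. It therefore also covers model errors from other sources that obey the same bounds.

### 6.1 FUTURE WORK

The iterated logarithm remains open, as does the minimax regret at each individual horizon. It would also be useful to know whether nonlinear controllers with short memory obey Theorem 4.

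### 6.2 LIMITATIONS

We assume linear-Gaussian dynamics, an exactly known world model, and known bounds $r$ and $H$. Our sensitivity model differs from that of Marmarelis et al. [2025], and Theorem 4 does not cover their nonlinear planner. We do not optimize constants, analyze the numerical evaluation of the Fourier coefficients, or report experiments.

## 7 CONCLUSION

In linear-Gaussian control, arbitrarily weak confounding with long memory can defeat every fixed linear design. When imitation has bounded gain, online calibration reduces the loss to $O(r\log(1/r))$ per step, whatever the size and memory of the hidden state.

---

# Supplementary Material

## A PROOFS

The symbols $\lesssim$, $c$ and $C$ hide positive constants that depend only on the world model and $H$. We use four standard facts.

**(F1)** Let $[Y]_+$ keep the strictly positive powers of $q$. Then $\mathrm{meas}\{|[Y]_+|>x\}\lesssim\|Y\|_1/x$. This is Kolmogorov's inequality, applied entrywise [Garnett, 2007, Ch. III].

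**(F2)** If $N$ is a polynomial of degree at most two in Gaussian variables, or a mean-square limit of such polynomials, then $\mathbb P(|N|>x)\lesssim\exp(-cx/(\mathbb E|N|^2)^{1/2})$ [Janson, 1997, Ch. 6].

**(F3)** A causal real-rational $\Delta$ can be written as $U_yU_a^{-1}$, where $U=(U_y;U_a)$ is stable, has a stable left inverse, and satisfies $U^*U=I$ on the circle. The determinants of the denominators in left and right coprime factorizations of $\Delta$ differ by a stable factor with stable inverse [Vidyasagar, 1985, Zhou et al., 1996].

**(F4)** In discounted coordinates, $W_a^*(W_y+W_aQ)$ contains only negative powers of $q$. This is the Wiener–Hopf optimality condition. Since $W_a$ is stable and has full column rank on the closed disc, $Q$ has a stable realization given by a stabilizing Riccati solution [Zhou et al., 1996, Ch. 21]. That solution is continuous in the data, hence in $\gamma\in[0,1]$. By compactness, $\sum_k|Q_k|\lesssim1$ uniformly in $\gamma$.

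### A.1 THEOREM 1

*Proof.* **Necessity.** Let $\mathsf L$ be the Kalman gain and $\mathsf F_L=\mathsf F-\mathsf{LC}$. The Kalman residual is $\nu=\Xi\,(O,A)$, where
$$\Xi=[I\ \ 0]-q\mathsf C(I-q\mathsf F_L)^{-1}[\mathsf L\ \ \mathsf G].$$
Whatever the actions, the state error obeys $\tilde S_{t+1}=\mathsf F_L\tilde S_t+\xi_{t+1}$. So $\nu=\mathsf C\tilde S$ is white with covariance $\Sigma=\mathsf{CPC}^\top$, both online and offline.

Set $w=\Sigma_o^{-1/2}\nu$ and $R=\Sigma_o^{-1/2}\Xi W$. Then $R(0)=[I\ \ 0]$ and $Rz=w$, which is (1). Offline, both $z$ and $w$ are white, which gives condition 1.

Suppose that $\lambda\Xi(q)=0$ for a row vector $\lambda$ and some $|q|\le1$. Put $\mu=q\lambda\mathsf C(I-q\mathsf F_L)^{-1}$. Then $\lambda=\mu\mathsf L$ and $\mu\mathsf G=0$, and consequently $\mu(I-q(\mathsf F+\mathsf{GK}))=0$. Stability forces $\mu=0$, so $\lambda=0$. This proves condition 2.

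Let $\pi_0,\pi_L,\pi_K$ denote $\det(I-q\mathsf X)$ for $\mathsf X=\mathsf F,\ \mathsf F_L,\ \mathsf F+\mathsf{GK}$. The first block of $\Xi$ has determinant $\pi_0/\pi_L$. The offline spectral density of $(\nu,A)$ therefore has determinant $|\pi_0/\pi_L|^2|\det W|^2$.

Offline, $\nu$ depends on $\xi$ alone. The transfer function from $D$ to $A$ is $I+q\mathsf K(I-q(\mathsf F+\mathsf{GK}))^{-1}\mathsf G$, with determinant $\pi_0/\pi_K$. Taking the Schur complement of the $\nu$ block gives
$$|\pi_0/\pi_L|^2|\det W|^2\ \ge\ \det\Sigma\cdot\det\mathrm{Cov}(D_t)\cdot|\pi_0/\pi_K|^2 .$$
Cancel $\pi_0$, take logarithms, and average over the circle. The functions $\pi_L$, $\pi_K$ and $\det W$ have no zeros in the closed disc. Jensen's formula yields
$$\det\Sigma_o\det\Sigma_a\ge\det\Sigma\,\det\mathrm{Cov}(D_t).$$
Since $\det\Lambda=\det\Sigma/\det\Sigma_o$, condition 3 follows.

**Sufficiency.** Put $\tilde R=\Lambda^{-1/2}R$. By condition 2, this is a left coprime factorization of $\Delta=M^{-1}\beta$. Take $U$ from (F3), with stable left inverse $U^\dagger$. Then $\tilde RU=0$, $U_y(0)=0$, and $U_a(0)$ is invertible.

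On the circle, $[\tilde R^*\ \ U]$ is unitary, so its two diagonal blocks have determinants of equal modulus. By (F3) and the maximum principle, $\det U_a/\det(\Lambda^{-1/2}M)$ is a constant of modulus one. Thus $(\det U_a(0))^2=1/\det\Lambda$.

Choose a real scalar Blaschke product $\varphi$ that cancels the poles of $\tilde R^*(q)=\tilde R(1/q)^\top$ in the disc. Let $v$ and $d$ be independent standard Gaussian white noises. With $z=W^{-1}(O,A)$, define the plant and the reference policy by
$$\tilde Rz=\varphi v,\qquad U^\dagger z=d+U^\dagger\varphi\tilde R^*v .$$
The first equation determines $O_t$ from the past and $v_{\le t}$. The second then determines $A_t$, with fresh noise $D_t=\Sigma_a^{1/2}U_a(0)d_t$. Let $S_t$ collect $v_t$ and the states of stable realizations of all these filters.

On the closed disc, $\ker\tilde R=\operatorname{range}U$, so $(\tilde R;U^\dagger)$ is invertible there. The offline loop is therefore stable. Its stationary solution $z=\varphi\tilde R^*v+Ud$ is standard white noise, so it produces the given world model. Its confounding is $1-1/\det\Lambda\le r$.

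It remains to identify the Kalman predictor. One part of the state is a stable filter of past $(O,A)$ and is tracked without error. The other part is autonomous and stable, and is observed through the white process $\varphi v$. A stable system with positive definite output spectrum has a stable steady-state predictor [Kailath et al., 2000, Ch. 8]. A white output is its own residual. Hence (1) holds with the given $\theta$ and $w=\Lambda^{1/2}\varphi v$. ∎

### A.2 REGRET AS A TRACKING ERROR

This subsection and the next use discounted coordinates, with $r\le1/2$. For any square-integrable $f$, causal or not, $\mathbb E\|fw\|^2\le2T\|f\|_2^2$.

Let $z^\circ=(w,Qw)$, $z'=z-z^\circ$, $b=a-Qw$ and $\Delta=M^{-1}\beta$. Solving (1) gives
$$z'=\big(M^{-1}(\alpha+\beta Q)w+\Delta b,\ \ b\big),\qquad\text{so}\qquad\mathbb E\|z'\|^2\lesssim rT+\mathbb E\|b\|^2.\tag{3}$$
By causality, the bound also holds when both norms are restricted to $t<n$.

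**Lemma 6.** *For every controller and every environment in $\mathfrak E(r,H,\gamma)$,*
$$T\,\mathrm{Reg}\lesssim rT+\mathbb E\|b\|^2,\qquad\mathbb E\|b\|^2\lesssim rT+T\,\mathrm{Reg}.$$
*When $\theta=0$, the terms $rT$ can be omitted.*

*Proof.* If $\mathbb E\|b\|^2=\infty$, the cost is infinite, because $W^{-1}$ is bounded. Otherwise write $Wz=\tilde Zw+Pb$, where
$$Z=W_y+W_aQ,\qquad\tilde Z=Z+W_yM^{-1}(\alpha+\beta Q),\qquad P=W_a+W_y\Delta .$$
These filters are bounded. Since $Pb=W(\Delta b,b)$, we have $\|Pb\|\asymp\|b\|$. By (2), $\|P^*\tilde Z-W_a^*Z\|_2\lesssim\sqrt r$.

By (F4), $(W_a^*Zw)_t$ involves only noise after time $t$, so it is uncorrelated with $b_t$. Hence
$$|\mathbb E\langle\tilde Zw,Pb\rangle|\lesssim(rT\,\mathbb E\|b\|^2)^{1/2}.$$
Let $J_Q$ be the cost of $a=Qw$, which is feasible when $\theta$ is known. Expanding the square gives
$$c\,\mathbb E\|b\|^2-CrT\le T(J-J_Q)\le C\,\mathbb E\|b\|^2+CrT .$$
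In particular, $J_Q-Cr\le\inf J\le J_Q$. Both claims follow. When $\theta=0$, the cross term vanishes. ∎

### A.3 THEOREM 2

*Proof.* Let $e=\hat w-w$, so that $b=Qe$. Fix $n$ and put
$$\mathcal E=\mathbb E\sum_{t<n}|e_t|^2,\qquad\mathcal D=rT+\mathcal E .$$
By Lemma 6, it suffices to show that $\mathcal E\lesssim r\tau$ uniformly in $n$. We take $\kappa$ large enough that $\tau\ge T$.

Call time $t$ *active* if $\sum_{s<t}|z_s|^2\le\tau$, and let $\chi_t$ be its indicator. At an active time,
$$|\hat w_t|\le|y_t|+\frac{\|\Phi_t\|_2}{4\sqrt\tau},\qquad\|\Phi_{t+1}-\Phi_t\|_2\le\sqrt\tau\,|\hat w_t|,$$
so $\mathcal E<\infty$ by induction. Also, at an active time, $e_t=\sum_{k=1}^t(\theta_k-\hat\theta_{t,k})z_{t-k}$. Thus $\chi_t$ and $\chi_te_t$ are determined before $w_t$ is drawn.

**Step 1: split the model error.** For $\eta>0$, let $f$ be the scalar outer function with $|f|=\min(1,\eta/|\theta|)$ on the circle and $f(0)>0$. Its coefficients are real, and
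$$\|1-f\|_2^2\le2(1-f(0))\le-2\log f(0)=2\int\log^+(|\theta|/\eta)\le\|\theta\|_2^2/\eta^2 .$$
The filters $\theta^\flat=f\theta$ and $\theta^\sharp=(1-f)\theta$ are strictly causal. By (2) and Cauchy–Schwarz,
$$\|\theta^\flat\|_\infty\le\eta,\qquad\|\theta^\flat\|_2^2\le2r,\qquad\|\theta^\sharp\|_1\le2r/\eta,\qquad\|\theta^\sharp\|_2^2\le8r .$$
Put $\rho=\theta^\flat z=\theta^\flat z^\circ+\theta^\flat z'$. By (3), fixing $\eta$ as a small enough constant gives
$$\mathbb E\sum_{t<n}|\rho_t|^2\le CrT+\mathcal E/8.\tag{4}$$

**Step 2: a potential inequality.** Define $\Psi(\Phi)=\frac1{8\tau}\int(|\Phi|-\tau)_+^2$. Its gradient at $\Phi_t$ is $\hat\theta_t$. Let
$$B_t=\Psi(\Phi_{t+1})-\Psi(\Phi_t)-\langle\hat\theta_t,\Phi_{t+1}-\Phi_t\rangle .$$
Telescoping, and then maximizing pointwise over $\Phi_n$, gives
$$\begin{aligned}\sum_{t<n}\langle\theta^\sharp-\hat\theta_t,\Phi_{t+1}-\Phi_t\rangle&=\langle\theta^\sharp,\Phi_n\rangle-\Psi(\Phi_n)+\sum_{t<n}B_t\\&\le\tau\|\theta^\sharp\|_1+2\tau\|\theta^\sharp\|_2^2+\sum_{t<n}B_t.\end{aligned}\tag{5}$$
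By Parseval's identity, the $t$-th term on the left is $\chi_t\langle w_t+e_t,\,e_t-\rho_t\rangle$. Its expectation is at least $\frac12\mathbb E\,\chi_t(|e_t|^2-|\rho_t|^2)$.

The integrand of $\Psi$ has a $\frac1{4\tau}$-Lipschitz gradient and vanishes on the ball of radius $\tau$. Let
$$\Omega_t=\{q:|\Phi_t(q)|>\tau\},\qquad I_t=\int_{\Omega_t\cup\Omega_{t+1}}|z_{<t}|^2 .$$
At active times $I_t\le\tau$, and at other times $\Phi$ does not change. Therefore
$$B_t\le\chi_t\frac{|\hat w_t|^2I_t}{8\tau}\le\chi_t\Big(\frac{|e_t|^2}4+\frac{|w_t|^2I_t}{4\tau}\Big).$$
Combining this with (4) and (5),
$$\mathbb E\sum_{t<n}\chi_t|e_t|^2\le\frac{\mathcal E}4+Cr\tau+\frac1\tau\sum_{t<n}\mathbb E\big[\chi_t|w_t|^2I_t\big].\tag{6}$$

**Step 3: few frequencies cross the threshold.** Fix $t<n$ and define, on the circle,
$$g=|w_{<t}|+|w_{<t+1}|+|z^\circ_{<t}|,\qquad h=|e_{<t}|+|e_{<t+1}|+|z'_{<t}| .$$
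For $j\in\{t,t+1\}$ we have $\Phi_j=[\hat w_{<j}z_{<t}^*]_+=N_j+[Y_j]_+$, where
$$N_j=\sum_{s<j}q^sw_s(z^\circ_{<s})^*,\qquad Y_j=e_{<j}z_{<t}^*+w_{<j}(z'_{<t})^* .$$
Note that $|Y_j|\le gh+h^2$.

Split $Y_j$ according to whether $|Y_j|\le\tau$. Apply Chebyshev's inequality in $L^2$ to the small part and (F1) to the large part. This gives
$$\tau\,\mathrm{meas}\{|[Y_j]_+|>\tau/2\}\lesssim\int\min\big(|Y_j|^2/\tau,\,|Y_j|\big)\lesssim\int\big(h^2+g^2\mathbf 1_{g^2>\tau}\big).$$
The last inequality follows from three cases:

- If $g^2\le\tau$ and $h^2\le\tau$, then $|Y_j|^2/\tau\le4h^2$.
- If $g^2\le\tau<h^2$, then $|Y_j|\le2h^2$.
- If $g^2>\tau$, then $|Y_j|\le g^2+2h^2$.

Since $|z_{<t}|^2\le2h^2+2\tau+2g^2\mathbf 1_{g^2>\tau}$, we obtain
$$I_t\lesssim\int h^2+\Upsilon_t,\qquad\Upsilon_t=\int\Big(g^2\mathbf 1_{g^2>\tau}+\tau\sum_{j=t}^{t+1}\mathbf 1_{|N_j|>\tau/2}\Big).$$

At each $q$, the quantity $g$ is a sum of three norms of centered Gaussian vectors. Their second moments are $\lesssim T$, because $\sum_k|Q_k|\lesssim1$. The quantity $N_j(q)$ is quadratic in $w$ and is a sum of martingale differences, so $\mathbb E|N_j(q)|^2\lesssim T^2$. By (F2) and Minkowski's inequality,
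$$(\mathbb E\Upsilon_t^2)^{1/2}\lesssim\tau e^{-c\tau/T}.$$
The variable $\chi_t\int h^2$ is independent of $w_t$, and by (3) its mean is $\lesssim\mathcal D$. Using Cauchy–Schwarz for the term $\Upsilon_t$, we conclude that
$$\mathbb E\big[\chi_t|w_t|^2I_t\big]\lesssim\gamma^t\big(\mathcal D+\tau e^{-c\tau/T}\big).\tag{7}$$

**Step 4: inactive times.** At these times $e_t=-w_t$. By (F2), Markov's inequality and (3), for $t<n$,
$$\mathbb P(\chi_t=0)\le\mathbb P\big(\|z^\circ\|^2>\tau/4\big)+\mathbb P\Big(\sum_{s<n}|z'_s|^2>\tau/4\Big)\lesssim e^{-c\tau/T}+\mathcal D/\tau .$$
Since $\chi_t$ is independent of $w_t$, the inactive times contribute $\lesssim T(e^{-c\tau/T}+\mathcal D/\tau)$ to $\mathcal E$. Together with (6) and (7), this gives
$$\mathcal E\le\frac{\mathcal E}4+C\Big(r\tau+\frac T\tau\,\mathcal E+Te^{-c\tau/T}\Big).$$
Here $c$ and $C$ do not depend on $\kappa$. Choose $\kappa$ so large that $CT/\tau\le1/4$ and $e^{-c\tau/T}\le r$ for all $r\le1/2$. Then $\mathcal E\lesssim r\tau$. ∎

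### A.4 COROLLARY 3

From here on we use the original coordinates.

*Proof.* Let $r\le s(1-\gamma)$ with $s<1$. For $|q|<\sqrt\gamma$, Cauchy–Schwarz gives
$$|\alpha(q)|^2\le\frac r{1-r}\cdot\frac\gamma{1-\gamma}\le s .$$
So the imitation gain is at most $1/(1-\sqrt s)$. Since $\Lambda\preceq I/(1-r)$, imitation has uniformly bounded cost. When $r\le1/2$, Theorem 2 applies.

Now let $r\ge1-\gamma$. Put $\sigma=\sqrt{1-r}$, and for $\zeta\in(0,1)$ put $\varepsilon=\sqrt{r(1-\zeta^2)}$. Let the first row of $R$ act on the first coordinates of $y$ and $a$ by
$$\frac{[\,1-\zeta q/\sigma,\ \ -\varepsilon q/\sigma\,]}{1-\sigma\zeta q},$$
and let all other entries of $\theta$ vanish. This row has no zero in the closed disc, and its squared norm on the circle is $1/\sigma^2$. By Theorem 1 it defines an environment with confounding at most $r$.

In the first coordinate, $x=y-w$ satisfies
$$x_{t+1}=(\zeta x_t+\zeta rw_t+\varepsilon a_t)/\sigma .$$
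Suppose there were controllers with uniformly bounded cost along a sequence $\zeta\uparrow1$. Then $\mathbb E\sum_t\gamma^t(|a_t|^2+|x_t|^2)$ would be bounded too. Since $\varepsilon\to0$, each $x_t$ would converge in mean square to $r\sum_{k=1}^t\sigma^{-k}w_{t-k}$. Fatou's lemma would give $\sum_{t\ge1}(\gamma/\sigma^2)^t<\infty$, which contradicts $\gamma\ge\sigma^2$. ∎

### A.5 RESONANT ENVIRONMENTS

Write $\bar Q(q)=Q(q/\sqrt\gamma)$ for the planner in the original coordinates. For a constant $c_0$ chosen below, set
$$\delta=c_0r,\qquad\varrho=1-\delta,\qquad q_\omega=\varrho e^{i\omega}.$$
Assume that $T\ge2/\delta$, so that $\varrho<\sqrt\gamma$.

By improvability and the continuity in (F4), there are a closed interval $\mathcal I\subset(0,\pi)$ of positive length and a constant $g_0>0$ with the following property. For all small $\delta$, the spectral norm of $\bar Q(q_\omega)$ is at least $2g_0$ for every $\omega\in\mathcal I$. We take $c_0=g_0^2/36$ and $H_0=(1+36/g_0^2)^{1/2}$.

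**Lemma 7.** *Let $r$ be small, let $\omega\in\mathcal I$, and let $Y\in\mathbb C^{p\times m}$ satisfy $|Y|\le1/g_0$. Some environment in $\mathfrak E(r,H_0,\gamma)$ has dynamics $y=\Delta a+Vv$, where $\Delta$ and $V$ are stable, $v$ is standard Gaussian white noise, and $\Delta(q_\omega)=Y$. Moreover, for every unit row vector $\lambda$,*
$$\mathbb E\,|\lambda V(q_\omega)v(q_\omega)|^2\ge\frac1{2\delta},\qquad\text{where }v(q)=\sum_{t\ge0}v_tq^t.\tag{8}$$

*Proof.* For a complex matrix $X$, set $\Delta_0=0$ and $\Delta_k=2\delta\varrho^k\operatorname{Re}(Xe^{-ik\omega})$ for $k\ge1$. Summing geometric series gives
$$\Delta(q_\omega)=\big(\tfrac12+O(\delta)\big)X+O(\delta)\bar X$$
uniformly on $\mathcal I$. So $\Delta(q_\omega)=Y$ for some $X$ with $|X|\le3/g_0$. For this $X$,
$$\|\Delta\|_\infty\le6/g_0,\qquad\|\Delta\|_2^2\le36\delta/g_0^2=r.$$

Let $V$ be the stable spectral factor of $I+\Delta\Delta^*=VV^*$ with stable inverse and $V(0)\succ0$. Then $\|V^{-1}\|_\infty\le1$. Put $R=V(0)V^{-1}[I\ \ {-\Delta}]$ and $\Lambda=V(0)^2$. Conditions 1 and 2 of Theorem 1 are immediate. Condition 3 follows from
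$$\log\det\Lambda=\int\log\det(I+\Delta\Delta^*)\le\|\Delta\|_2^2\le r .$$
The imitation gain is at most $\|VV(0)^{-1}\|_\infty\le H_0$. Finally, the left side of (8) equals $|\lambda V(q_\omega)|^2/(1-\varrho^2)$, and $|\lambda V(q_\omega)|\ge1$. ∎

If an $m\times p$ matrix $N$ has spectral norm at least $g_0$, its leading singular vectors supply a rank-one $Y$ with $|Y|\le1/g_0$ and a unit row vector $\lambda$ such that $\lambda(I-YN)=0$. We say that the resulting environment *resonates with $N$ at $\omega$*.

Under any controller with finite cost, the series $y(q)$ and $a(q)$ converge almost surely for $|q|<\sqrt\gamma$. We may then evaluate the dynamics at $q_\omega$.

### A.6 THEOREM 4

*Proof.* Because $W(0)$ is block triangular, a causal linear time-invariant feedback can be written as $a=Q'y$ for a power series $Q'$. Suppose its regret at $\theta=0$ is below a small constant $c_1$. Lemma 6 gives
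$$\sum_k\gamma^k|Q'_k-\bar Q_k|^2\lesssim c_1.$$
The mean of $|Q'-\bar Q|^2$ on the circle $|q|=\varrho$ is then also $\lesssim c_1$. If $c_1$ is small enough, $Q'(q_\omega)$ has spectral norm at least $g_0$ for some $\omega\in\mathcal I$.

Take the environment that resonates with $Q'(q_\omega)$ at $\omega$. In it, $(I-\Delta Q')y=Vv$. Finite cost would imply that $\lambda V(q_\omega)v(q_\omega)=0$ almost surely, which contradicts (8). ∎

### A.7 THEOREM 5

*Proof.* Take $T=2\delta^{-1}\log\log(1/r)$ and fix a controller. Let $\mathbb P_0$ be its law when $\theta=0$. For $\omega\in\mathcal I$, let $\mathbb P_\omega$ be its law in the environment that resonates with $\bar Q(q_\omega)$ at $\omega$. Set
$$B=T\max\{r,\ \sup\mathrm{Reg}\},$$
where the supremum is over these environments.

Since $rT=O(\log\log(1/r))$, it suffices to prove that $B\gtrsim\log(1/r)$. We may assume that $B\le\log(1/r)$.

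The departure from the nominal plan, $u=a-\bar Qy=b-\bar Q(y-w)$, is observable. By Lemma 6 and (3), in each of these environments,
$$\mathbb E\sum_t\gamma^t\big(|u_t|^2+|y_t-w_t|^2\big)\lesssim B.\tag{9}$$
Define the event
$$\mathcal A_\omega=\big\{|u_{<T}(q_\omega)|\ge g_0/(16\sqrt\delta)\big\}.$$

**The controller must react to a resonance.** Under $\mathbb P_\omega$ we have $(I-\Delta\bar Q)y=\Delta u+Vv$. Evaluating at $q_\omega$ and multiplying by $\lambda$ gives
$$\lambda Yu(q_\omega)=-\lambda V(q_\omega)v(q_\omega).$$
By (8), the real or the imaginary part of the right side is a centered Gaussian with variance at least $1/(4\delta)$. Hence $|u(q_\omega)|\ge g_0/(8\sqrt\delta)$ with probability at least $3/4$.

Since $\varrho^2/\gamma\le1-\delta$, Cauchy–Schwarz and (9) give
$$\mathbb E_\omega|u(q_\omega)-u_{<T}(q_\omega)|^2\lesssim\frac{Be^{-\delta T}}\delta\le\frac1{\delta\log(1/r)} .$$
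For small $r$, it follows that $\mathbb P_\omega(\mathcal A_\omega)\ge1/2$ for every $\omega\in\mathcal I$.

**It cannot react at every frequency.** By Parseval's identity and (9), the average of $\mathbb E_0|u_{<T}(q_\omega)|^2$ over $\mathcal I$ is $\lesssim B$. By Markov's inequality, some $\omega\in\mathcal I$ has $\mathbb P_0(\mathcal A_\omega)\lesssim B\delta$. Fix this $\omega$.

**Telling the cases apart requires energy.** Restrict both laws to the seed and the observations before time $T$. For $t<T$ we have $\gamma^t\ge1/4$. The chain rule, (2) and (9) give
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)=\frac12\sum_{t<T}\Big(\mathbb E_\omega|y_t-w_t|^2+\operatorname{tr}\Lambda-p-\log\det\Lambda\Big)\lesssim B .$$
Data processing applied to $\mathcal A_\omega$ gives
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\ge\frac12\log\frac1{CB\delta}-\log2\gtrsim\log(1/r),$$
because $B\delta\le c_0r\log(1/r)$. Therefore $B\gtrsim\log(1/r)$. Dividing by $T$ proves the theorem. ∎
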